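\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
{\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
}

\newcommand{\R}{\mathbb R}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\cfl}{\mathrm{cfl}}

\begin{document}

\title{Representing Piecewise-Linear Functions\\ by Networks with Few Break Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two hidden ReLU layers suffice to compute any continuous piecewise-linear function. We show that, for functions of large arity, such shallow representations need neurons that break along very many hyperplanes. Let $F$ be computed exactly by a network with $\ell$ hidden layers, of any width and with any real weights, in which the input and the output of each hidden neuron break along at most $2^L$ hyperplanes in total. Then $F$ is a linear combination of maxima of at most $(2L)^{2\cdot 5^{\ell-1}}+1$ affine-linear functions. Hence the maximum of $n$ numbers needs $\Omega(\log\log n)$ hidden layers if each neuron has polynomially many break hyperplanes, wherever they lie. At any fixed depth it needs a neuron with $2^{n^{\Omega(1)}}$ of them.
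\end{abstract}

\begin{IEEEkeywords}
Continuous piecewise linear function, ReLU neural network, depth lower bound, hyperplane arrangement, critical flag length.
\end{IEEEkeywords}

\section{Introduction}
The functions computed by ReLU neural networks are the continuous piecewise-linear (CPWL) functions. Each CPWL function on $\R^n$ is a linear combination of maxima of $n+1$ affine-linear functions~\cite{wang_sun}, and a binary tree of maxima computes it with $\lceil\log_2(n+1)\rceil$ hidden layers~\cite{arora}. Koutschan, Ponomarchuk, and Schicho~\cite{KPS} found the least number of arguments that works for a given function~$F$. It is $\cfl(F)+1$, where $\cfl(F)$ is the critical flag length of the gradient of~$F$. They deduced that a small critical flag length implies a small depth, and they left the reverse implication open.

Without further assumptions the reverse implication is false. The conjecture from~\cite{hertrich} that the binary tree has optimal depth was refuted in~\cite{BBHSY}, and it is now known that two hidden layers always suffice~\cite{BHRSY,zimmermann}. Depth lower bounds survive for restricted weights~\cite{haase,averkov}, and also for restricted breakpoints. The second kind of restriction was introduced in~\cite{hertrich}, where every neuron is required to be affine-linear away from the hyperplanes $x_i=x_j$ and $x_i=0$ of the braid arrangement. Grillo, Hertrich, and Loho~\cite{GHL} proved that such networks need $\Omega(\log\log n)$ hidden layers to compute $\max(0,x_1,\dots,x_n)$, and they proposed to study other fans. Their proof translates neurons into set functions, which is specific to the braid arrangement. So one may ask whether a better choice of polynomially many hyperplanes allows constant depth.

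We show that no choice does. Call a hyperplane a \emph{break hyperplane} of a neuron if the input or the output of the neuron, as a function on~$\R^n$, is non-differentiable on a non-empty open part of it. If $F$ is computed with $\ell$ hidden layers and each hidden neuron has at most $2^L$ break hyperplanes, where $L\ge1$ is an integer, then
\begin{equation}\label{eq:main}
  \cfl(F)\le(2L)^{2\cdot5^{\ell-1}},
\end{equation}
see Theorem~\ref{thm:depth}. The hyperplanes are arbitrary and may differ from neuron to neuron. The dimension, the width, and the weights do not enter. Inequality~\eqref{eq:main} gives a reverse implication for all CPWL functions under this one assumption. It extends the order of growth found in~\cite{GHL}, with a smaller constant, to every arrangement of polynomial or quasi-polynomial size. It also shows that a stretched-exponential number of hyperplanes, almost all of which cancel in the output, is unavoidable in any network of bounded depth for the maximum.

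A different question, which we do not address, is how many \emph{neurons} a shallow network needs for the maximum; see~\cite{safran}. Our results count hyperplanes, and a small network can have exponentially many of them.

The paper is organized as follows. Section~\ref{sec:flags} recalls critical flags and uses them to find coordinates in which all relevant hyperplanes involve few variables. Section~\ref{sec:diff} bounds, in such coordinates, the number of variables that one ReLU can couple. Its last step, which fixes a small set of variables meeting all terms of top degree, follows an argument of Nisan and Smolensky for Boolean functions (see~\cite{BdW}) and is close to the induction in~\cite{GHL}. The main work is to prove that this small set exists without the braid structure. Section~\ref{sec:depth} contains the main theorem and its consequences.

\begin{Example}\label{ex:intro}
Consider the following two functions on $\R^{n+1}$:
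\[
  g_1\coloneqq x_0-\sum_{i=1}^n|x_i|,\qquad
  g_2\coloneqq x_0+\frac1{4n}\sum_{i=1}^n\bigl(|x_i+x_0|+|x_i-x_0|-2|x_i|\bigr).
\]
Both are linear combinations of maxima with two arguments, and both $\max(0,g_1)$ and $\max(0,g_2)$ have exponentially many linear pieces. The function $g_1$ changes sign along $2^n$ hyperplanes, and $\max(0,g_1)$ needs maxima with $n+2$ arguments, see Example~\ref{ex:pyramid}. The function $g_2$ always has the sign of~$x_0$, so its neuron has only $3n+1$ break hyperplanes. Here three arguments are enough:
\[
  \max(0,g_2)=\max(0,x_0)+\frac1{2n}\sum_{i=1}^n\bigl(\max(x_0,x_i,-x_i)-|x_i|\bigr).
\]
Theorem~\ref{thm:neuron} shows that a large jump in the number of arguments always requires many hyperplanes.
\end{Example}

\section{Critical flags and sparse coordinates}
\label{sec:flags}

An \emph{arrangement} $\As$ is a finite set of affine hyperplanes. It partitions the space into relatively open convex \emph{faces}; the open ones are its \emph{chambers}. A function is \emph{piecewise-constant} (PC) if it is defined and constant on each chamber of some arrangement. We identify PC functions that agree outside finitely many hyperplanes. The next definition and theorem are from~\cite{KPS}.

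\begin{Definition}
Let $f$ be a vector-valued PC function on an affine space~$\Gamma$. For an oriented hyperplane~$H$, let $\Delta_f(H)$ be the PC function on~$H$ given by the jump of $f$ across~$H$. A \emph{flag} of length $j$ is a sequence $\Hs=(H_1,\dots,H_j)$ in which $H_i$ is an oriented hyperplane of $H_{i-1}$, with $H_0=\Gamma$. We call $H_j$ its \emph{last member}. Taking jumps successively gives the \emph{delta function} $\Delta_f(\Hs)$ on~$H_j$, and $\Hs$ is \emph{critical} if this function is not zero. The critical flags of a CPWL function $G$ are those of~$\nabla G$. Their maximal length is denoted by $\cfl(G)$, which is $0$ if $G$ is affine-linear.
\end{Definition}

\begin{Theorem}[\cite{KPS}]\label{thm:KPS}
A CPWL function $G$ is a linear combination of maxima of $k+1$ affine-linear functions exactly when $\cfl(G)\le k$.
\end{Theorem}

The \emph{germ} of $G$ at $x$ is the positively homogeneous function $G_x$ with $G_x(u)=G(x+u)-G(x)$ for small~$u$. By Theorem~\ref{thm:KPS}, a bound $\cfl\le k$ is preserved by linear combinations, germs, and affine substitutions.

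We say that $G$ is \emph{compatible} with $\As$ if it is affine-linear on each chamber, and we write $g^+\coloneqq\max(0,g)$. The break hyperplanes of a neuron with input $g$ form the smallest arrangement with which both $g$ and $g^+$ are compatible. The following facts are used throughout. In (a)--(c), the function $G$ is compatible with~$\As$.
\begin{enumerate}[label=(\alph*)]
\item The last member of a critical flag of $G$ of length $j$ is an intersection of $j$ hyperplanes of~$\As$. The delta function is constant on each chamber of the arrangement induced on it. Both claims follow by induction on~$j$.
\item The germ $G_x$ depends only on the face containing~$x$. It is compatible with the hyperplanes through~$x$, translated to the origin.
\item If $G$ is positively homogeneous and all hyperplanes of $\As$ contain a linear subspace~$X$, then $G$ is linear on $X$ and $G(x+w)=G(x)+G(w)$ for $w\in X$.
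\item If $g$ and $g^+$ are compatible with~$\As$, then the sign of $g$ is constant on each face.
\item If a flag of length greater than $\cfl(g)$ has a non-zero delta function for $g^+$ near a point~$x$, then $g(x)=0$, since otherwise $g^+$ equals $g$ or $0$ near~$x$. In that case $(g^+)_x=(g_x)^+$.
\end{enumerate}

The first lemma rests on the usual relation between flags that differ in one member, compare~\cite{SV}.

\begin{Lemma}\label{lem:exchange}
Let $f$ be a PC function with a critical flag of length $j\ge1$, and let $\lambda$ be an affine-linear function that is not identically zero. Then $f$ has a critical flag of length $j-1$ whose last member is not contained in $\{\lambda=0\}$.
\end{Lemma}
\begin{proof}
For $j=1$ take the empty flag. Let $j\ge2$, and let $(H_1,\dots,H_j)$ be critical. Walk along a small circle around $H_2$ near a generic point of~$H_2$. The jumps of $f$ add up to zero, and each hyperplane $H\supset H_2$ is crossed once on either side of~$H_2$, in opposite directions. Hence $\sum_{H}\pm\Delta_f(H,H_2)=0$. Taking the remaining jumps gives
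\[
  \sum_{H\supset H_2}\pm\Delta_f(H,H_2,\dots,H_j)=0 .
\]
One term is non-zero, so at least two are. Choose a non-zero term with $H\ne\{\lambda=0\}$, and apply induction to $\Delta_f(H)$ and $\lambda|_H$.
\end{proof}

A hyperplane in $\R^N$ \emph{involves} a variable if that variable has a non-zero coefficient in its equation. For an integer $L\ge1$, we call an arrangement \emph{$L$-sparse} if it has at most $2^L$ hyperplanes and each of them involves at most $L$ variables. The next lemma shows that sparsity costs only half of the length of a critical flag. It uses a potential of the Erd\H{o}s--Selfridge type~\cite{ES}.

\begin{Lemma}\label{lem:sparse}
Let $g$ and $g^+$ be compatible with an arrangement of at most $2^L$ hyperplanes in~$\R^n$. Suppose that $\cfl(g)\le k$ and $\cfl(g^+)\ge2N$, where $N>k$. Then there is a CPWL function $\gamma$ on $\R^N$ with $\cfl(\gamma)\le k$ and $\cfl(\gamma^+)\ge N$, such that $\gamma$ and $\gamma^+$ are compatible with an $L$-sparse arrangement.
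\end{Lemma}
\begin{proof}
For $i=0,\dots,N$ we construct a positively homogeneous function $g_i$ on $\R^n$ with $\cfl(g_i)\le k$, an arrangement $\As_i$ with which $g_i$ and $g_i^+$ are compatible, a linear subspace~$X_i$, and vectors $u_1,\dots,u_i$, with these properties:
\begin{enumerate}[label=(\roman*)]
\item $X_i$ has codimension $2N-i$, lies in every hyperplane of~$\As_i$, and is the last member of a critical flag of~$g_i^+$.
\item The vectors $u_1,\dots,u_i$ are linearly independent modulo~$X_i$.
\item If $\omega_i(H)$ is the number of $j\le i$ with $u_j\notin H$, then $\sum_{H\in\As_i}2^{\omega_i(H)}\le2^L$.
\end{enumerate}
Initial parts of critical flags are critical, so $g^+$ has a critical flag of length~$2N$. Take a generic point of its last member at which the delta function is non-zero, and let $g_0$ be the germ of $g$ there. By (b) and~(e), this settles $i=0$.

Let $i<N$. Call $v\notin X_i$ \emph{good} if $X_i+\R v$ is the last member of a flag whose delta function for $g_i^+$ is non-zero at~$v$. We claim that no proper linear subspace containing $X_i$ contains all good vectors. Let $\lambda\ne0$ be a linear form that vanishes on such a subspace. Lemma~\ref{lem:exchange} gives a critical flag of length $2N-i-1$ whose last member $X$ is not contained in $\ker\lambda$. By~(a), $X$ contains $X_i$ as a hyperplane, and the delta function is a non-zero constant on one half of $X\setminus X_i$. Any $v$ in that half is good and has $\lambda(v)\ne0$.

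The space $Y\coloneqq X_i+\R u_1+\dots+\R u_i$ has codimension $2N-2i\ge2$. So there are good vectors $v\notin Y$ and $v'\notin Y+\R v$. We may set
\[
  g_{i+1}\coloneqq(g_i)_v,\quad \As_{i+1}\coloneqq\{H\in\As_i\mid v\in H\},\quad
  X_{i+1}\coloneqq X_i+\R v,\quad u_{i+1}\coloneqq v',
\]
or do the same with $v$ and $v'$ interchanged. Both choices satisfy (i) and~(ii); fact (e) applies because $2N-i-1>k$. Add up the sums in (iii) for the two choices. A hyperplane $H\in\As_i$ contributes $2\cdot2^{\omega_i(H)}$ if it contains at least one of $v,v'$, and nothing otherwise. Hence one of the choices satisfies~(iii).

Finally, put $\gamma(y)\coloneqq g_N(y_1u_1+\dots+y_Nu_N)$. A hyperplane $H\in\As_N$ becomes a hyperplane involving $\omega_N(H)\le L$ variables. The vectors $u_j$ span a complement of~$X_N$. By~(c), $g_N^+$ is therefore the sum of a linear function and the composition of $\gamma^+$ with a linear map, and (i) gives $\cfl(\gamma^+)\ge N$.
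\end{proof}

\section{Mixed differences}
\label{sec:diff}

For $T\subseteq\{1,\dots,N\}$, let $\R^T\subseteq\R^N$ be the corresponding coordinate subspace, and let $u_T$ be the projection of $u$ onto it. We write $Q_u$ for the closed axis-parallel box with opposite corners $0$ and~$u$.

\begin{Definition}
For a CPWL function $G$ on~$\R^N$, a point~$x$, and $u\in\R^T$, the \emph{mixed difference} over the box $x+Q_u$ is
\[
  \partial_TG(x;u)\coloneqq\sum_{A\subseteq T}(-1)^{|T\setminus A|}\,G(x+u_A).
\]
The set $T$ is \emph{active} at $x$ if $\partial_TG(x;u)\ne0$ for some arbitrarily small vectors~$u$. The \emph{degree} $\deg G$ is the largest $|T|$ with $\partial_TG\not\equiv0$, and $\deg0\coloneqq0$.
\end{Definition}

Inclusion--exclusion gives
\begin{equation}\label{eq:newton}
  G(x+u)=\sum_T\partial_TG(x;u_T).
\end{equation}
Thus $\deg G\le d$ if and only if $G$ is a sum of CPWL functions of at most $d$ variables each.

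\begin{Lemma}\label{lem:degcfl}
Every CPWL function satisfies $\cfl(G)\le\deg G$. If $G$ is compatible with an $L$-sparse arrangement and $\cfl(G)\le k$ with $k\ge1$, then $\deg G\le kL$.
\end{Lemma}
\begin{proof}
A function of $d$ variables has critical flag length at most~$d$, which proves the first claim.

For the second we use the subtraction step of~\cite{KPS}, and induct on the number of critical flags of positive length. This number is finite by~(a). If it is zero, $G$ is affine-linear. Otherwise take a critical flag $\Hs$ of maximal length, with last member~$X$. By~(a), $X$ is cut out by at most $k$ hyperplanes of the arrangement, which involve a set $T$ of at most $kL$ variables. Let $x\in X$ be generic, and put $G_1(y)\coloneqq G_x(y-x)$. All hyperplanes of the arrangement through $x$ contain~$X$, so they involve only variables in~$T$. By (b) and~(c), $G_1$ is a function of $y_T$ plus a linear function, and it is compatible with the same arrangement.

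The delta functions of $G_1$ are invariant under dilations with center~$x$, and near $x$ they agree with those of~$G$. So every critical flag of $G_1$ is critical for~$G$. Along $\Hs$ both delta functions are constant, by maximality, and hence they are equal. Thus $G-G_1$ has fewer critical flags of positive length than~$G$.
\end{proof}

\begin{Lemma}\label{lem:active}
Let $G$ be compatible with an arrangement~$\As$.
\begin{enumerate}[label=(\roman*)]
\item If $\partial_TG(x;u)\ne0$, then $T$ is active at some point of $x+Q_u$.
\item For $T\ne\emptyset$, the points of $x+\R^T$ at which $T$ is active form a closed union of faces of the arrangement induced on $x+\R^T$.
\item Suppose that no set of size $d+1$ is active at any point near~$p$. If $p'$ is close enough to~$p$, if $|B|=d$, and if $p'_B=p_B$, then $B$ is active at $p'$ exactly when it is active at~$p$.
\end{enumerate}
\end{Lemma}
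\begin{proof}
(i) Mixed differences are additive under subdivision of boxes. Repeated bisection gives nested boxes with non-zero mixed difference that shrink to a point~$x'$. Cut each of them by the coordinate hyperplanes through~$x'$. One of the parts has a non-zero mixed difference, and $x'$ is one of its corners.

(ii) The set is a union of faces by~(b). If $T$ is inactive at~$x'$, then by~\eqref{eq:newton} the restriction of $G$ to $x'+\R^T$ is, near~$x'$, a sum of functions that each omit a variable of~$T$. So $T$ is inactive at the nearby points of $x'+\R^T$.

(iii) By~(i), all differences $\partial_{B\cup\{j\}}G$ with $j\notin B$ vanish on boxes near~$p$. Changing one coordinate at a time gives $\partial_BG(p';u)=\partial_BG(p;u)$ for small~$u$.
\end{proof}

For the rest of this section we fix integers $D,L\ge1$ and put
\[
  r\coloneqq36D^2L^2 .
\]

\begin{Definition}
A CPWL function $g$ on $\R^N$ is \emph{admissible} if $\deg g\le D$ and both $g$ and $g^+$ are compatible with one $L$-sparse arrangement~$\As$. A \emph{positive region} of $g$ is a non-empty union $\Omega$ of connected components of $\{g>0\}$. Its \emph{local degree} is the largest size of a set that is active for $g$ at some point of~$\Omega$.
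\end{Definition}

Admissibility is preserved by fixing some variables, by changing the sign of $g$ or of a variable, and by taking the germ at a zero of~$g$.

In the next three lemmas, $\Omega$ is a positive region of an admissible function~$g$, and $d\le D$ is its local degree. Let $h$ be equal to $g$ on $\Omega$ and to $0$ elsewhere. This function is continuous. By~(d), each face of $\As$ lies in $\Omega$ or misses it, so $h$ is compatible with~$\As$. ``Active'' refers to $h$ unless stated otherwise, and ``hyperplane'' refers to~$\As$.

A point at which a set of size $d+1$ is active lies outside~$\Omega$, so it is a zero of~$h$. We first show that there is a zero nearby that survives small changes of almost all other variables.

\begin{Lemma}\label{lem:robust}
Let $T$ be active at~$z$, where $|T|=d+1$, and let $J$ be a set of variables disjoint from~$T$. Then every neighborhood of $z$ contains a point $z'$ with the following property. For some $J'\subseteq J$ with $|J\setminus J'|\le2D^2L$, we have $z'_{J'}=z_{J'}$, and $h$ vanishes on a neighborhood of $z'$ in $z'+\R^{J'}$.
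\end{Lemma}
\begin{proof}
Project the normal vectors of the hyperplanes through $z$ onto~$\R^T$, and let $\rho\le d+1$ be the rank of the projections. A \emph{frame} at a point is a set of $\rho$ hyperplanes through that point whose projected normals are linearly independent.

We construct points $z_0=z,z_1,\dots$, each as close to its predecessor as we like, and disjoint sets $S_1,S_2,\dots\subseteq J$ of size at most~$D$. The set $T$ will be active at~$z_i$, there will be a frame at~$z_i$, and $z_i$ will agree with $z$ on $J_i\coloneqq J\setminus(S_1\cup\dots\cup S_i)$. For $i\ge1$, every hyperplane through $z_i$ will pass through~$z_{i-1}$, and every frame at $z_i$ will involve a variable of~$S_i$.

Let $z_i$ be given. If $h$ vanishes near $z_i$ on $z_i+\R^{J_i}$, we stop with $z'=z_i$ and $J'=J_i$. Otherwise $z_i$ is a boundary point of~$\Omega$, so $g(z_i)=0$, and the germ $g_{z_i}$ is not identically zero on~$\R^{J_i}$. By~\eqref{eq:newton} and $\deg g\le D$, the germ is non-zero at some $e\in\R^{J_i}$ whose support $S_{i+1}$ has at most $D$ elements. For small $\varepsilon>0$, the points $z_i+\varepsilon e$ lie in one face, on which $g\ne0$. If that face misses~$\Omega$, then $h$ vanishes around each of these points, and we stop with $z'=z_i+\varepsilon e$ and $J'=J_{i+1}$.

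Suppose that the face lies in~$\Omega$. For the germ $\varphi\coloneqq h_{z_i}$, the set $T$ is then active at $0$ and inactive at~$e$. Choose $u$ with $\partial_T\varphi(0;u)\ne0$. By continuity and homogeneity, $\partial_T\varphi(e;u/\varepsilon)\ne0$ for small $\varepsilon>0$. Consider the arrangement induced on $\Gamma\coloneqq e+\R^T$ by the hyperplanes through~$z_i$, translated to the origin. By Lemma~\ref{lem:active}(i) and~(ii), $T$ is active for $\varphi$ on a whole minimal face $\Phi$ of this arrangement. Since the arrangement has rank~$\rho$, this face is an affine subspace of codimension $\rho$ in~$\Gamma$.

Pick $w\in\Phi$ and put $z_{i+1}\coloneqq z_i+\varepsilon w$ with $\varepsilon>0$ small. There is a frame at~$z_{i+1}$, and every such frame, translated to the origin, cuts out exactly $\Phi$ in~$\Gamma$. If the frame involved no variable of~$S_{i+1}$, its translated hyperplanes would all contain~$e$. This would give $e\in\Phi$, although $T$ is inactive at~$e$. So $z_{i+1}$ has all the required properties.

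A frame at $z_i$ is also a frame at all earlier points, so it involves a variable from each of $S_1,\dots,S_i$. Each of its hyperplanes involves at most $L-1$ variables outside~$T$. Hence $i\le(d+1)(L-1)$, and the construction stops. At most $D\bigl((d+1)(L-1)+1\bigr)\le2D^2L$ variables have then been removed from~$J$.
\end{proof}

The next lemma is the core of the proof. It says that many disjoint active sets of maximal size cannot all disappear along a segment. They might disappear gradually, at many different hyperplanes, so we use a bisection to track them.

\begin{Lemma}\label{lem:key}
Let $d\ge1$ and $p\in\Omega$. Let $\Bs$ be a family of disjoint sets of size $d$ that are active at~$p$, with union~$J$. Suppose that there is a point $z$ with $z_J=p_J$ such that $h$ vanishes on a neighborhood of $z$ in $z+\R^J$. Then $|\Bs|<r$.
\end{Lemma}
\begin{proof}
Call a triple $(p,z,\Bs)$ as in the statement a \emph{configuration}. A hyperplane \emph{cuts} the closed segment $[p,z]$ if it meets it in exactly one point. Let $\nu$ be the number of such hyperplanes. We always have $\nu\ge1$, because otherwise $p$ and $z$ lie in one face, whereas $h(p)>0=h(z)$.

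We show that a configuration with $|\Bs|\ge12D^2L$ yields a configuration with at least $|\Bs|-12D^2L$ sets whose segment is cut by at most $3\nu/4$ hyperplanes. If $|\Bs|\ge r$, this can be done $3L$ times. Since $(3/4)^{3L}2^L<1$, that is a contradiction. Throughout, the segment is oriented from $p$ to~$z$.

\textbf{Step 1:} We prove the following claim for any configuration. Suppose that some $B\in\Bs$ is inactive at a point $q\in[p,z]$. Then there is a configuration $(p',z',\Bs')$ with $|\Bs'|\ge|\Bs|-1-2D^2L$ such that every hyperplane cutting $[p',z']$
\begin{equation}\label{eq:cut}
  \text{cuts $[p,z]$ strictly before $q$, or cuts it at $q$ and involves a variable of $B$.}
\end{equation}

Choose a small $u\in\R^B$ with $\partial_Bh(p;u)\ne0=\partial_Bh(q;u)$. By continuity there is a point $q'$ of the segment, strictly before~$q$, with $\partial_Bh(q';u)\ne\partial_Bh(p;u)$. Consider the compact set $P\coloneqq[p,q']+Q_u$ and a hyperplane that is not parallel to $[p,z]$. If the hyperplane misses $[p,q]$, it misses~$P$, because $u$ is small. If it passes through $q$ and involves no variable of~$B$, it misses $P$ too. So it can meet $P$ only if it satisfies~\eqref{eq:cut}.

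Let $\varepsilon>0$ be small. Join $p$ to $q'$ by an axis-parallel path that stays within $\varepsilon$ of $[p,q']$ and changes no variable of~$J$. On some edge of the path, in a direction $j\notin J$, the value of $\partial_Bh(\,\cdot\,;u)$ changes. By Lemma~\ref{lem:active}(i), the set $B\cup\{j\}$ is active at a point that is within $\varepsilon$ of $P$ and agrees with $p$ on $J\setminus B$. Apply Lemma~\ref{lem:robust} to this point and to $J\setminus B$. We obtain a point $z'$ within $2\varepsilon$ of $P$ and a set~$J'$. Let $\Bs'$ consist of the members of $\Bs$ contained in~$J'$.

Write $z'=x+v$, where $x\in[p,q']$ and $v$ is within $2\varepsilon$ of~$Q_u$, and put $p'\coloneqq p+v$. The vector $v$ is small and $v_{J'}=0$. Hence $p'\in\Omega$, and the members of $\Bs'$ are active at $p'$ by Lemma~\ref{lem:active}(iii). The segment $[p',z']$ is parallel to $[p,z]$ and lies within $2\varepsilon$ of~$P$. For small~$\varepsilon$, every hyperplane that cuts it meets~$P$. This proves the claim.

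\textbf{Step 2:} Now let $|\Bs|\ge12D^2L$. Discard each member of $\Bs$ for which more than $\nu/8$ of the cutting hyperplanes involve one of its variables. A hyperplane involves at most $L$ variables, so fewer than $8L$ members are discarded, and at least two remain. Choose $q\in[p,z]$ such that at most $\nu/2$ hyperplanes cut strictly before $q$ and at most $\nu/2$ cut strictly after~$q$. We distinguish two cases.

Case 1: Some remaining set is inactive at~$q$. Step~1 gives a configuration with at most $\nu/2+\nu/8$ cutting hyperplanes.

Case 2: All remaining sets are active at~$q$. Pick one of them, say~$B$. Since $h$ does not vanish identically near $q$ on $q+\R^B$, there are arbitrarily small $e\in\R^B$ with $q+e\in\Omega$. Discard $B$ and translate the segment by~$e$. By Lemma~\ref{lem:active}(iii), the result is again a configuration. For small $e$ no new hyperplane cuts the segment, and only hyperplanes involving a variable of $B$ can move from $q$ to one side of $q+e$. So at most $\nu/2+\nu/8$ hyperplanes cut the new segment strictly before $q+e$, and the same bound holds for those that cut it strictly after $q+e$.

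If some remaining set is inactive at $q+e$, Step~1 gives a configuration with at most $\nu/2+\nu/8+\nu/8$ cutting hyperplanes. Otherwise we replace the starting point by a point of the new segment slightly after $q+e$. It lies in~$\Omega$, and all remaining sets are active there by Lemma~\ref{lem:active}(iii). This configuration has at most $\nu/2+\nu/8$ cutting hyperplanes.

In every case at most $8L+2+2D^2L\le12D^2L$ sets are lost.
\end{proof}

\begin{Lemma}\label{lem:orthant}
If $\Omega$ is contained in the open positive orthant of~$\R^N$, then $N\le rD^2$.
\end{Lemma}
\begin{proof}
We prove $N\le r(1+2+\dots+d)$ by induction on~$d$. If $d=0$, then $g$ is locally constant on $\Omega$ by Lemma~\ref{lem:active}(i). A component of $\Omega$ is then closed as well as open, so it equals~$\R^N$, and $N=0$.

Let $d\ge1$ and $\Omega_0\coloneqq\Omega$. Suppose that the variables in $B_1,\dots,B_i$ have been fixed and that $\Omega_i\subseteq\Omega$ is a positive region of the restricted function. If $i<r$ and some set $B_{i+1}$ of $d$ free variables is active at a point $p\in\Omega_i$, fix these variables at their values in~$p$. Let $\Omega_{i+1}$ be the component of $p$ in the corresponding slice of~$\Omega_i$. By Lemma~\ref{lem:active}(iii) and connectedness, $B_{i+1}$ is active at every point of~$\Omega_{i+1}$.

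If the process stops at some $i<r$, then $\Omega_i$ has local degree less than $d$ and lies in the positive orthant of the $N-id$ free variables. The induction hypothesis gives the claim. Otherwise $B_1,\dots,B_r$ are all active at a point $p\in\Omega_r$. If a free variable were left, we could set it to $-1$ in~$p$. We would get a point $z$ around which $h$ vanishes, contrary to Lemma~\ref{lem:key}. So $N=rd$ in this case.
\end{proof}

\begin{Corollary}\label{cor:support}
If an admissible function is positive somewhere, then it is positive at a point with at most $rD^2$ non-zero coordinates.
\end{Corollary}
\begin{proof}
Take a point with positive value whose support $S$ is as small as possible, and restrict the function to~$\R^S$. The restriction is not positive on any coordinate hyperplane. So the component of its positive set that contains our point lies in one open orthant. After changing signs of variables, Lemma~\ref{lem:orthant} applies.
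\end{proof}

\begin{Lemma}\label{lem:cover}
Let $g$ be admissible and positively homogeneous, with $\deg g=d\ge1$, and suppose that $g$ takes both signs. Then there is a set $S$ of at most $3rD^2$ variables such that fixing them at any values leaves a function of degree less than~$d$.
\end{Lemma}
\begin{proof}
By Corollary~\ref{cor:support}, there are points $p$ and $z$ with $g(p)>0>g(z)$ that are both supported in a set $S_0$ of size at most~$2rD^2$. Let $\Bs$ be a maximal family of pairwise disjoint sets $B$ with $|B|=d$, $B\cap S_0=\emptyset$, and $\partial_Bg\not\equiv0$.

Let $B\in\Bs$. Since $\deg g=d$, the value $\partial_Bg(x;u)$ does not depend on the coordinates of $x$ outside~$B$. So the restriction of $g$ to $\R^B$ has degree~$d$, and by~\eqref{eq:newton} we have $\partial_Bg(0;u)\ne0$ for some~$u$. By homogeneity $B$ is active at~$0$, and hence at~$p$, because $p_B=0$. If $\Bs\ne\emptyset$, the region $\{g>0\}$ therefore has local degree~$d$, and Lemma~\ref{lem:key} gives $|\Bs|<r$.

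Let $S$ be the union of $S_0$ and the members of~$\Bs$. It has at most $2rD^2+rD$ elements, and by maximality it meets every set $B$ of size $d$ with $\partial_Bg\not\equiv0$.
\end{proof}

\begin{Lemma}\label{lem:degree}
Every admissible function $g$ satisfies $\deg g^+\le108D^5L^2$.
\end{Lemma}
\begin{proof}
We show by induction on $d$ that $\deg g\le d$ implies $\deg g^+\le3rD^2d$. For $d=D$ this is the assertion, and for $d=0$ it is clear.

Let $d\ge1$ and $\partial_Tg^+\not\equiv0$. By Lemma~\ref{lem:active}(i), $T$ is active for $g^+$ at some point~$x$. If $g\ge0$ or $g\le0$ near~$x$, then $g^+$ equals $g$ or $0$ there, and $|T|\le d$. Otherwise $g(x)=0$, and we replace $g$ by its germ at~$x$, which takes both signs. We may assume that this germ has degree~$d$, and we take $S$ from Lemma~\ref{lem:cover}.

A non-zero value $\partial_Tg^+(0;u)$ is a signed sum of the values $\partial_{T\setminus S}\,g^+(u_A;u_{T\setminus S})$ with $A\subseteq T\cap S$, so one of these is non-zero. Fix the variables in $S$ at their values in the corresponding point~$u_A$. This leaves an admissible function $\tilde g$ with $\deg\tilde g\le d-1$ and $\deg\tilde g^+\ge|T\setminus S|$. Hence $|T|\le3rD^2+3rD^2(d-1)$.
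\end{proof}

\section{Minimal depth}
\label{sec:depth}

We can now bound the effect of a single neuron. No coordinates appear in the statement.

\begin{Theorem}\label{thm:neuron}
Let $k,L\ge1$ be integers, and let $g\colon\R^n\to\R$ be a CPWL function with $\cfl(g)\le k$. If $g$ and $g^+$ are compatible with one arrangement of at most $2^L$ hyperplanes, then
\[
  \cfl(g^+)\le217\,k^5L^7 .
\]
\end{Theorem}
\begin{proof}
Put $N\coloneqq108k^5L^7+1$, and assume that $\cfl(g^+)\ge2N$. Let $\gamma$ be the function from Lemma~\ref{lem:sparse}. By Lemma~\ref{lem:degcfl}, it is admissible with $D=kL$. Lemmas~\ref{lem:degcfl} and~\ref{lem:degree} give
\[
  N\le\cfl(\gamma^+)\le\deg\gamma^+\le108k^5L^7,
\]
a contradiction. So $\cfl(g^+)\le2N-1\le217k^5L^7$.
\end{proof}

In a ReLU network, the input $g$ of a neuron is an affine-linear function of the outputs of the previous layer, and its output is~$g^+$. The computed function is an affine-linear function of the outputs of the last hidden layer. Our main theorem follows; its proof also allows connections that skip layers.

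\begin{Theorem}\label{thm:depth}
Let $\ell,L\ge1$ be integers. Suppose that $F\colon\R^n\to\R$ is computed by a ReLU network with $\ell$ hidden layers in which each hidden neuron has at most $2^L$ break hyperplanes. Then
\[
  \cfl(F)\le(2L)^{2\cdot5^{\ell-1}} .
\]
\end{Theorem}
\begin{proof}
Put $k_1\coloneqq1$ and $k_{j+1}\coloneqq256L^8k_j^5$. The outputs of the first layer have critical flag length at most~$k_1$. If the outputs up to layer $j$ have critical flag length at most~$k_j$, then so do the inputs of layer $j+1$. By Theorem~\ref{thm:neuron}, the outputs of that layer have critical flag length at most~$k_{j+1}$. Hence $\cfl(F)\le k_\ell$. The recursion can be written as $4L^2k_{j+1}=(4L^2k_j)^5$, so $k_\ell\le(4L^2)^{5^{\ell-1}}$.
\end{proof}

\begin{Example}\label{ex:pyramid}
The dependence on $L$ in Theorem~\ref{thm:neuron} must be at least linear. Take $g_1$ from Example~\ref{ex:intro}. We have $\cfl(g_1)=1$, and the neuron has $2^n+n$ break hyperplanes, so $L=n+1$ is allowed. On the hyperplane $H_1\colon x_0=x_1+\dots+x_n$, the jump of $\nabla g_1^+$ is a non-zero constant where $x_1,\dots,x_n>0$, and it is zero elsewhere. Put $H_{i+1}\coloneqq H_i\cap\{x_i=0\}$ for $i=1,\dots,n$. Each further delta function is again a non-zero multiple of the indicator function of an orthant. So $(H_1,\dots,H_{n+1})$ is critical, and $\cfl(g_1^+)=n+1$.
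\end{Example}

The function $\max(0,x_1,\dots,x_n)$ is not a linear combination of maxima with $n$ arguments~\cite{hertrich}, so its critical flag length is~$n$.

\begin{Corollary}\label{cor:max}
Let $n\ge2$. A ReLU network for $\max(0,x_1,\dots,x_n)$ in which each hidden neuron has at most $2^L$ break hyperplanes has at least
\[
  1+\log_5\frac{\log n}{2\log(2L)}
\]
hidden layers. In particular, for fixed $c$ and $M\coloneqq2^{(\log n)^c}$, each of the following assumptions forces $(1-o(1))\log_5\log n$ hidden layers:
\begin{enumerate}[label=(\roman*)]
\item the outputs of all neurons are compatible with one arrangement of at most $M$ hyperplanes;
\item the input of each neuron is made up of at most $M$ distinct affine-linear functions.
\end{enumerate}
\end{Corollary}
\begin{proof}
The first claim restates Theorem~\ref{thm:depth}. Under~(i), the inputs are compatible with the same arrangement. Under~(ii), on each break hyperplane two of the affine-linear functions agree or one of them vanishes, so a neuron has at most $M^2$ break hyperplanes. In both cases $\log L=O(\log\log n)$.
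\end{proof}

At fixed depth, the critical flag length determines the logarithm of the necessary number of hyperplanes up to a power. The upper bound comes from the construction of Zimmermann~\cite{zimmermann}, which shows the following. For $q\ge3$, the maximum of $q$ variables is a linear combination of functions
\begin{equation}\label{eq:cat}
  \bigl(\lambda_0+\lambda_1^++\dots+\lambda_{q-2}^+\bigr)^+,
\end{equation}
where the $\lambda_i$ are linear forms, possibly zero.

\begin{Corollary}\label{cor:fixed}
Let $\ell\ge2$, and let $F$ be a CPWL function with $k\coloneqq\cfl(F)\ge2$. Let $L_\ell(F)$ be the least integer $L\ge1$ such that $F$ has a ReLU network with at most $\ell$ hidden layers and at most $2^L$ break hyperplanes per hidden neuron. Then, for an absolute constant~$C$,
\[
  \tfrac12\,k^{1/(2\cdot5^{\ell-1})}\le L_\ell(F)\le C\,k^{1/\lfloor\ell/2\rfloor}\log k .
\]
\end{Corollary}
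\begin{proof}
The lower bound is Theorem~\ref{thm:depth}. For the upper bound, Theorem~\ref{thm:KPS} allows us to compute maxima of $k+1$ affine-linear functions in parallel and to combine them in the output. Put $j\coloneqq\lfloor\ell/2\rfloor$ and $q\coloneqq\max\bigl(3,\lceil(k+1)^{1/j}\rceil\bigr)$. Compute each maximum by a $q$-ary tree of height~$j$, repeating arguments if necessary. By~\eqref{eq:cat} and $\lambda_0=\lambda_0^+-(-\lambda_0)^+$, each node takes two hidden layers.

The input of a neuron is a function with at most $2^q$ linear pieces, applied to $q$ maxima with at most $k+1$ pieces each. So it is made up of at most $(2k+2)^q$ affine-linear functions, and the neuron has at most $(2k+2)^{2q}$ break hyperplanes.
\end{proof}

We do not know whether the doubly logarithmic order in Corollary~\ref{cor:max} is optimal. The binary tree has logarithmic depth and is compatible with the braid arrangement, and to our knowledge this gap is open even for that arrangement. If $k^5$ in Theorem~\ref{thm:neuron} could be replaced by~$k$, the proof of Theorem~\ref{thm:depth} would give $\Omega(\log n/\log\log n)$ hidden layers for networks with polynomially many break hyperplanes per neuron.

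\end{document}
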